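# A Lower Bound for Increasingly Cautious R-MAX and V-MAX, Tight at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Increasingly Cautious R-MAX (ICR) and V-MAX (ICV) explore by raising the number of samples at which a state-action pair counts as known. With rewards in $[0,1]$ and $H=1/(1-\gamma)$, their published sample complexity is $\tilde O(|S|^2|A|H^6/\varepsilon^3)$, and a smaller bound has been proposed for the case where an external signal stops the increase. We construct an MDP on which every bounded nondecreasing threshold schedule has sample complexity $\Omega(|S||A|H^5/\varepsilon^3)$, even if an oracle that sees all future samples chooses the schedule. The construction needs $\gamma\ge0.9$, small $\varepsilon$, and a number of states between order $H\log(H/\varepsilon)$ and exponential in $H^3/\varepsilon^2$. We then show that for $\varepsilon\le H^{-2}$ this bound is attained up to logarithmic factors without an oracle, provided the threshold stops early while the model keeps taking in samples. Both results assume exact planning.

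## 1 Introduction

A model-based Reinforcement Learning agent must decide how much evidence it needs before it trusts its model. R-MAX [Brafman and Tennenholtz, 2002] and V-MAX [Rao and Whiteson, 2012] settle this with one threshold: a state-action pair is treated optimistically until it has been sampled $m$ times. Such strategies are judged by their sample complexity, the number of timesteps at which they are not $\varepsilon$-optimal [Kakade, 2003; Strehl *et al.*, 2009].

Zhang *et al.* [2015] proposed to let the threshold grow during learning, a principle they call Increasingly Cautious Optimism (ICO). Their Theorem 3.1 gives the resulting strategies, ICR and ICV, the R-MAX bound $\tilde O(|S|^2|A|H^6/\varepsilon^3)$. Their Theorem 3.4 states a smaller, task-dependent bound when the environment signals that the threshold may stop growing. They also suggest that nonlinear schedules might do better. This leaves open how much the best schedule and the best signal can gain.

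Existing results do not answer the question. The lower bound for arbitrary strategies has order $|S||A|H^3/\varepsilon^2$ [Lattimore and Hutter, 2014]. A model-free strategy attains it for small $\varepsilon$ [Zhang *et al.*, 2021], so anything larger must use the structure of ICO. MoRMAX [Szita and Szepesvári, 2010] achieves $\tilde O(|S||A|H^6/\varepsilon^2)$, but it replaces the cumulative model by selectively accepted batches of samples. Planning in the plain maximum likelihood model is well understood for sample sizes fixed in advance [Agarwal *et al.*, 2020; Zurek and Chen, 2026]. For adaptive sample sizes, Zhang *et al.* [2024] obtain bounds linear in $|S|$ in time-inhomogeneous MDPs, while the recent discounted analysis of Zamir *et al.* [2026] retains a term of order $|S|^2|A|$ in the worst case.

In this paper we prove a lower bound of $\Omega(|S||A|H^5/\varepsilon^3)$ for ICR and ICV, for $\gamma\ge0.9$, small $\varepsilon$ and a wide range of $|S|$ (Theorem 3.3). It exceeds the general bound by a factor $H^2/\varepsilon$. It holds on a single event for all bounded nondecreasing schedules at once, so no signal can avoid it.

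We then show that the bound is tight for $\varepsilon\le H^{-2}$ (Theorem 4.4). One change to ICR and ICV suffices: the threshold stops at $\tilde O(H^3/\varepsilon^2)$, while samples continue to enter the model. The main tool is a bound on how much the optimal values of a growing empirical model can overfit its samples.

## 2 Background

We consider a finite MDP $(S,A,T,R,\gamma)$ with rewards $R(s,a,s')\in[0,1]$. We put $V_{\max}=H=1/(1-\gamma)$ and $N=|S||A|$. The notation $\tilde O$ hides factors polylogarithmic in $N,H,1/\varepsilon,1/\delta$, and $\|\cdot\|$ is the maximum norm.

It is convenient to work with costs. For a pair $i=(s,a)$, let $c_i(x)=1-R(s,a,x)$. Let $P_i$ be its next-state distribution, and $P_ig$ the mean of $g$ under $P_i$. A value $V$ corresponds to the discounted cost $U=H-V$, and $U^*$ is the optimal cost. For a function $v$ on $S$, write
$$f_i^v(x)=c_i(x)+\gamma v(x).$$
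If $v$ takes values in $[0,H]$, so does $f_i^v$.

We draw all transitions in advance. The *table* consists of independent entries $X_{ij}\sim P_i$ for $j\ge1$, and the $j$-th execution of $i$ leads to $X_{ij}$.

The fictitious state of ICR and ICV has cost zero. Hence the optimistic model with threshold $m$, built from the first $k_i$ samples of each pair $i$, has the Bellman operator
$$(\mathcal T_{\mathbf k}v)(s)=\min_{i\in\{s\}\times A}\ \lambda(k_i)\sum_{j\le k_i}f_i^v(X_{ij}).\tag{1}$$
For ICR, $\lambda(k)=1/k$ if $k\ge m$ and $\lambda(k)=0$ otherwise. For ICV, $\lambda(k)=1/\max(k,m)$. The operator is a monotone $\gamma$-contraction. Its fixed point $\tilde U_{\mathbf k}$ lies in $[0,H]^S$ and satisfies $\|\tilde U_{\mathbf k}-v\|\le H\|\mathcal T_{\mathbf k}v-v\|$ for every $v$.

Both choices of $\lambda$ have two elementary properties. If all $b_j\ge0$ and $k^+=\max(k,m)$, then
$$\lambda(k)\sum_{j\le k}b_j\le\frac1{k^+}\sum_{j\le k^+}b_j.\tag{2}$$
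If all $b_j\in[0,H]$, and $k<k'$ are both below $m$ or both at least $m$, then
$$\Big|\lambda(k')\sum_{j\le k'}b_j-\lambda(k)\sum_{j\le k}b_j\Big|\le H\,\frac{k'-k}{k'}.\tag{3}$$

**Definition 2.1.** An *ICO strategy* consists of:

- one of the two choices of $\lambda$;
- a bounded nondecreasing sequence of positive integer thresholds $m_t$, with final value $\bar m$;
- for each pair $i$, a nondecreasing *retention rule* $\kappa_i$ with $\min(n,\bar m)\le\kappa_i(n)\le n$;
- a fixed order for breaking ties.

At time $t$ the strategy uses threshold $m_t$ and the first $\kappa_i(n)$ samples of each pair $i$, where $n$ is the number of executions of $i$ so far. It solves (1) exactly and acts greedily.

ICR and ICV have linear thresholds and $\kappa_i(n)=\min(n,m_{\max})$. R-MAX and V-MAX have constant thresholds. A run stopped by the signal of Zhang *et al.* [2015] is also a run of an ICO strategy. In that case $\kappa_i(n)=\min(n,M_i)$, where $M_i$ is the larger of $\bar m$ and the number of samples of $i$ in use when the signal arrives.

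Timestep $t$ is a *mistake* if continuing the strategy from the current history has expected discounted cost above $U^*(s_t)+\varepsilon$. This is the criterion of Kakade [2003] and Strehl *et al.* [2009]. Zhang *et al.* [2015] write the criterion with the current greedy policy held fixed, and we call a violation of that version a *snapshot mistake*. We treat both.

## 3 The Limit of Increasingly Cautious Optimism

An ICO strategy applies the same threshold to every pair. We exploit this with two kinds of states. *Test* states force the final threshold above a level of order $H^3/\varepsilon^2$. *Decoy* states are useless, but must then be sampled to that level, at a price of order $H^2/\varepsilon$ mistakes per sample.

The self-loop in the test states follows Azar *et al.* [2013]. Placing a delay before a bad decision follows Lattimore and Hutter [2014].

### 3.1 A Hard Learning Task

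Assume $\gamma\ge0.9$, $|A|\ge2$, and
$$\varepsilon\le c_0,\qquad C_0H\ln(H/\varepsilon)\le|S|\le\exp(c_0H^3/\varepsilon^2),\tag{4}$$
where $c_0$ is a sufficiently small and $C_0$ a sufficiently large absolute constant.

Let $\ell=\lceil H\rceil$ and $w=\gamma^\ell$, so that $0.31\le w\le0.37$. Let $\phi(x)=\gamma x/(1-\gamma+\gamma x)$, and define $\theta_0$ by $\phi(\theta_0)=w$. Then $H\theta_0=w/(\gamma(1-w))\in[0.4,0.7]$. Put
$$\theta=\theta_0-\frac{12\varepsilon}{H^2}\ge\frac{0.3}H,\qquad q=\frac{80\varepsilon}H,\qquad m^*=\Big\lfloor\frac{H^3}{12800\,\varepsilon^2}\Big\rfloor.$$

A *corridor* is a path of states in which all actions have the same deterministic effect. The agent starts at $\mathsf y$ and travels around the following cycle.

1. A corridor of $\ell$ steps, each of cost 1, leads from $\mathsf y$ to $\mathsf h$.
2. At $\mathsf h$, every action costs 1 and leads to a uniformly random one of $J_1=\lceil4H\ln(40m^*)\rceil$ test states.
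3. At a test state, the action *loop* stays there at cost 0 with probability $1-\theta$, and exits to $\mathsf z$ at cost $\varepsilon$ with probability $\theta$. Every other action, called *leave*, reaches $\mathsf z$ through a shared corridor in exactly $\ell$ steps of cost 0.
4. A corridor of $\ell$ steps, each of cost 1, leads from $\mathsf z$ to $\mathsf d$.
5. At $\mathsf d$, the action *try* costs $4\varepsilon$. With probability $q$ it leads to a uniformly random one of $J_2$ decoys, and otherwise to $\mathsf y$. Every other action leads to $\mathsf y$ at cost 0.
6. At a decoy, every action leads to $\mathsf y$ at cost 1.

There are $3\ell+J_1+1$ states other than decoys, and all remaining states are decoys. By (4), $J_2\ge|S|/2\ge3\ell$.

**Lemma 3.1.** *Any behavior that begins with* leave *costs at least $2\varepsilon$ more than the optimum. Any behavior that begins with* try *costs at least $4\varepsilon$ more than the optimum.*

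*Proof.* If *loop* exits with probability $x$ and $\mathsf z$ has cost $v$, then looping until the exit costs
$$\frac{x(\varepsilon+\gamma v)}{1-\gamma+\gamma x}=\phi(x)\,(v+\varepsilon/\gamma).\tag{5}$$
On $[0,\theta_0]$ we have $\phi'\ge\gamma H(1-w)^2\ge H/3$, so $\phi(\theta)\le w-4\varepsilon/H$. Also $U^*(\mathsf z)\ge(1-w)H\ge0.63H$. Looping therefore costs at most $wU^*(\mathsf z)-2.52\varepsilon+0.42\varepsilon$, whereas leaving costs at least $wU^*(\mathsf z)$.

A decoy has optimal cost $1+\gamma U^*(\mathsf y)\ge U^*(\mathsf y)$. So *try* costs at least $4\varepsilon+\gamma U^*(\mathsf y)$, whereas $U^*(\mathsf d)\le\gamma U^*(\mathsf y)$. □

### 3.2 Sample Complexity Lower Bound for ICR and ICV

We first isolate an event that depends only on the table. The rest of the argument is deterministic.

**Lemma 3.2.** *With probability at least $0.9$, all of the following hold.*

*(a) Each row of the table contains each of its possible successors infinitely often.*

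*(b) For every $1\le k\le m^*$, some test state has at least $k\theta_0$ exits among its first $k$ entries for* loop.

*(c) For every $k\ge m^*$, at least $qk/2$ of the first $k$ entries for* try *are decoys.*

*(d) For every $k\ge m^*$, no decoy occurs more than $|A|k/2$ times among the first $\lfloor J_2|A|k/(4q)\rfloor$ entries for* try.

*Proof.* Property (a) holds almost surely.

For (b), fix $k$ and a test state. If $k\theta_0\le1$, an exit in the first entry suffices, and this has probability at least $0.3/H$. If $k\theta_0>1$, a $\mathrm{Bin}(k,\theta_0)$ variable is at least its mean with probability above $1/4$ [Greenberg and Mohri, 2014]. Moreover
$$\mathrm{KL}(\theta\,\|\,\theta_0)\le\frac{(\theta-\theta_0)^2}{\theta_0(1-\theta_0)}\le\frac{400\varepsilon^2}{H^3}.$$
By Pinsker's inequality, replacing $\theta_0$ by $\theta$ changes that probability by at most $\sqrt{200k\varepsilon^2/H^3}\le1/8$. In both cases the test state qualifies with probability at least $0.3/H$. The rows are independent, so (b) fails with probability at most $m^*e^{-0.3J_1/H}\le1/40$.

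By Chernoff bounds, (c) fails with probability at most
$$\sum_{k\ge m^*}e^{-qk/8}\le\frac{16}q\,e^{-qm^*/8},$$
and (d) fails with probability at most
$$J_2\sum_{k\ge m^*}e^{-|A|k/12}\le7|S|e^{-m^*/6}.$$
Since $qm^*\ge H^2/(320\varepsilon)$ and (4) holds, both are below $1/40$ when $c_0$ is small enough. □

**Theorem 3.3.** *Let $\gamma\ge0.9$ and $|A|\ge2$, and assume (4). On the MDP above, with probability at least $0.9$ over the table, every ICO strategy makes*
$$\Omega\!\left(\frac{|S||A|}{\varepsilon^3(1-\gamma)^5}\right)$$
*mistakes, and the same bound holds for snapshot mistakes. The implied constant is absolute.*

*Proof.* Fix a table satisfying Lemma 3.2 and any ICO strategy. By (a), the agent completes infinitely many cycles and visits every test state infinitely often. We write $\tilde U$ for the current optimistic cost.

*Case 1: $\bar m\le m^*$.* Let $\mathsf u$ be the test state given by (b) for $k=\bar m$. Suppose the agent chooses *loop* at $\mathsf u$ after having executed it there exactly $\bar m$ times. The model of this pair is then the plain empirical one, with exit frequency $\hat\theta\ge\theta_0$. Since *loop* is greedy, (5) gives
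$$\tilde U(\mathsf u)=\phi(\hat\theta)\big(\tilde U(\mathsf z)+\varepsilon/\gamma\big)>w\,\tilde U(\mathsf z).$$
However, $k\lambda(k)\le1$ for all $k$, so the optimistic cost of *leave* is at most $\gamma^\ell\tilde U(\mathsf z)=w\tilde U(\mathsf z)$. This is a contradiction.

Thus *loop* is executed at $\mathsf u$ at most $\bar m$ times, and *leave* infinitely often. By Lemma 3.1 there are infinitely many mistakes of both kinds.

*Case 2: $\bar m>m^*$.* We claim that *try* is executed more than $\tau=J_2|A|\bar m/(4q)$ times. Suppose not. Take a visit to $\mathsf d$ so late that:

- the threshold equals $\bar m$;
- *try* is not executed at this visit or afterwards;
- every pair that is still going to be executed already has at least $\bar m$ samples.

This step and the next $\ell$ steps execute deterministic pairs that are fully known, so the model does not change during them. They are greedy steps, and therefore
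$$\tilde U(\mathsf d)=\gamma\tilde U(\mathsf y),\qquad\tilde U(\mathsf y)\ge(1-w)H\ge0.63H.$$
By (d), each decoy has an action with at most $\bar m/2$ samples. So $\tilde U\le H/2$ at every decoy, for either choice of $\lambda$. By (2) and (c), the optimistic cost of *try* is at most
$$4\varepsilon+\gamma\tilde U(\mathsf y)-\gamma\cdot\frac q2\cdot0.13H\le\gamma\tilde U(\mathsf y)-0.68\varepsilon<\tilde U(\mathsf d).$$
This contradiction proves the claim.

Each *try* is preceded by the $\ell$ steps from $\mathsf z$ to $\mathsf d$. The corridor and the strategy are deterministic, so at each of these steps it is already certain that *try* will follow. By Lemma 3.1, the excess cost there is at least $4\varepsilon w>\varepsilon$. Hence there are at least $\ell\tau$ mistakes.

For snapshot mistakes, note that the model can change between $\mathsf z$ and $\mathsf d$ only if the threshold rises or a corridor pair with fewer than $\bar m$ samples is executed. This affects at most $\bar m+\ell|A|\bar m\le\tau/2$ passages. In every other passage that ends with *try*, the greedy policy prescribes *try* throughout. Hence there are at least $\ell\tau/2$ snapshot mistakes.

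Finally,
$$\ell\tau\ge H\cdot\frac{|S||A|}2\cdot\frac{H^3}{12800\,\varepsilon^2}\cdot\frac H{320\,\varepsilon}.\qquad\square$$

The event in Theorem 3.3 does not depend on the strategy. The schedule, its stopping point and the retention rules may therefore be chosen with knowledge of the MDP and of the whole table. This covers the predictive signal in Theorem 3.4 of Zhang *et al.* [2015], as well as polynomial or logarithmic growth up to any finite $m_{\max}$.

## 4 Attaining the Limit

### 4.1 ICR and ICV with a Low Final Threshold

In ICR and ICV, the parameter $m_{\max}$ is both the final threshold and the number of samples retained. We separate these roles. This is close to the experiments of Zhang *et al.* [2015], in which thresholds stay small and $m_{\max}$ is the maximal length of a run.

Let $0<\varepsilon\le1$, $0<\delta<1$ and $\delta'=\varepsilon\delta/(100H^2)$. Given a final threshold $m$, let $M$ be the least power of two above $|S|Hm$, and put $\Lambda=\ln(NM/\delta')$. Choose $m=\tilde O(H^3/\varepsilon^2)$ such that
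$$m\ge C_1H^3\Lambda/\varepsilon^2\tag{6}$$
for a large absolute constant $C_1$. This is possible because $\Lambda$ grows logarithmically in $m$. Then $M=\tilde O(|S|H^4/\varepsilon^2)$, which is the order of the original $m_{\max}$.

We consider two retention rules.

- *Full retention* is $\kappa(n)=\min(n,M)$. This is the original algorithm with $m_{\max}=M$, except that the threshold stops at $m$.
- *Doubling retention* is $\kappa(n)=n$ for $n\le m$. For $n>m$, it is the largest number $m2^j$, with $j$ an integer, not exceeding $\min(n,M)$.

For the rest of this section, (1) is taken with threshold $m$. The deviation of a segment of row $i$ is
$$D_i(a,n;v)=\sum_{a<j\le n}\big(f_i^v(X_{ij})-P_if_i^v\big).$$

### 4.2 Sample Complexity Analysis

We begin with two lemmas of a familiar kind. The first uses the total variance argument of Azar *et al.* [2013] and Lattimore and Hutter [2014].

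**Lemma 4.1.** *With probability at least $1-2\delta'$, $\tilde U_{\mathbf k}\le U^*+\varepsilon/4$ for all $\mathbf k\in\{0,\dots,M\}^N$.*

*Proof.* Let $\pi$ be an optimal policy, with transition matrix $P$ and mean cost vector $\bar c$. For $i=(s,\pi(s))$, let $\sigma^2(s)$ be the variance of $f_i^{U^*}$ under $P_i$. Since $(c+\gamma U)^2\le2Hc+\gamma U^2$ for $c\in[0,1]$ and $U\in[0,H]$, we have $\sigma^2\le2H\bar c-(I-\gamma P)(U^*)^2$. Therefore
$$(I-\gamma P)^{-1}\sigma^2\le2HU^*-(U^*)^2\le H^2,$$
and Cauchy–Schwarz gives $(I-\gamma P)^{-1}\sigma\le H^{3/2}$. By (6), the nonrandom vector
$$u=(I-\gamma P)^{-1}\Big(\sigma\sqrt{2\Lambda/m}+\frac\varepsilon{8H}\Big)$$
satisfies $0\le u\le\varepsilon/4$.

Apply Bernstein's inequality to $f_i^{U^*}$ and Hoeffding's inequality to $u$. With probability at least $1-2\delta'$, for all $i=(s,\pi(s))$ and $m\le k\le M$,
$$\frac1k\sum_{j\le k}f_i^{U^*+u}(X_{ij})\le U^*(s)+\gamma Pu(s)+\sigma(s)\sqrt{\frac{2\Lambda}m}+\frac{H\Lambda}m+\varepsilon\sqrt{\frac\Lambda m}.$$
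By (6), the last two terms sum to at most $\varepsilon/(8H)$, so the right side is at most $U^*(s)+u(s)$. By (2), $\mathcal T_{\mathbf k}(U^*+u)\le U^*+u$ for every $\mathbf k$. Monotonicity gives $\tilde U_{\mathbf k}\le U^*+u$. □

**Lemma 4.2.** *With probability at least $1-\delta'$, $|D_i(0,n;v)|\le H\sqrt{|S|\Lambda n}$ for all $i$, all $n\le M$ and all $v\in[0,H]^S$.*

*Proof.* The left side is at most $nH$ times the total variation distance between $P_i$ and the empirical distribution of its first $n$ entries. By Hoeffding's inequality over all subsets of $S$, this distance exceeds $\sqrt{|S|\Lambda/n}$ with probability at most $2^{|S|}e^{-2|S|\Lambda}\le e^{-\Lambda}$. Take a union bound over $i$ and $n$. □

The factor $|S|$ in Lemma 4.2 is the source of the quadratic bound. The next lemma removes it, on average over pairs, for the functions that the planner actually computes.

We borrow the union bound over monotone sequences of rounded counts from the "profiles" of Zhang *et al.* [2024]. In their layered setting, once the counts are fixed, a value function is independent of the samples it is tested on. Here it depends on all of them. We restore independence by replacing samples with their expectations, and putting them back only where the replacement is visibly wrong. This is related to leave-one-out arguments [Agarwal *et al.*, 2020] and to description-length arguments in adaptive data analysis [Dwork *et al.*, 2015]. A chaining over scales handles models that change at every step.

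**Lemma 4.3.** *With probability at least $1-\delta'$, the following holds for every coordinatewise nondecreasing sequence $(\mathbf k_t)$ in $\{0,\dots,M\}^N$. There are numbers $z_i\ge0$ with $\sum_iz_i^2=O(NH^5\Lambda^6)$ such that*
$$|D_i(0,n;\tilde U_{\mathbf k_t})|\le z_i\sqrt n\qquad\text{for all }t,\ i\text{ and }n\le M.$$

*Proof.* Let $K=\log_2M$ and $\beta_l=H2^{-l}$.

**Step 1: grids and partial models.** For $0\le l\le K$, let $G_l$ consist of $0$, $m$, and the integers in $[1,M]$ whose binary digits after the leading $l+1$ are zero. These grids are nested, and $|G_l|\le2^l(K+3)$. Let $[\mathbf k]_l$ denote coordinatewise rounding down to $G_l$. Rounding loses at most a fraction $2^{-l}$ of a count and never takes it from at least $m$ to below $m$.

For $\mathbf r\in G_0^N$, modify $\mathcal T_{\mathbf k}$ by replacing $f_i^v(X_{ij})$ with $P_if_i^v$ whenever $j>r_i$. The result is again a $\gamma$-contraction. Its fixed point $W_{\mathbf k,\mathbf r}\in[0,H]^S$ depends only on the entries with $j\le r_i$. If every $r_i=M$, it equals $\tilde U_{\mathbf k}$.

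**Step 2: a concentration event.** A *probe* of scale $l$ is a tuple $(i,a,n,\mathbf k,\mathbf r^-,\mathbf r)$ with $\mathbf k\in G_l^N$, with $\mathbf r^-\le\mathbf r$ in $G_0^N$, and with $r_i\le a<n\le M$. Its test function, deviation and score are
$$g=f_i^{W_{\mathbf k,\mathbf r}}-f_i^{W_{[\mathbf k]_{l-1},\mathbf r^-}},\qquad E=\sum_{a<j\le n}\big(g(X_{ij})-P_ig\big),\qquad Z=\frac E{2\|g\|\sqrt n}.$$
The second term of $g$ is omitted when $l=0$, and $Z=0$ when $g=0$.

A *list* is a sequence of at most $N|G_0|$ probes of one scale such that:

- the segments $\{i\}\times(a,n]$ are disjoint;
- all probes share $\mathbf r^-$, and the vectors $\mathbf r$ are nondecreasing along the list;
- the vectors $\mathbf k$ are pairwise comparable.

Fix a list, and condition on all entries outside its $p$-th segment. This fixes $g_p$ and $Z_1,\dots,Z_{p-1}$, because that segment lies beyond the vectors $\mathbf r$ of the first $p$ probes and is disjoint from the earlier segments. Hoeffding's inequality gives the conditional tail bound $\Pr(|Z_p|>x)\le2e^{-2x^2}$, so the conditional mean of $e^{Z_p^2}$ is at most 3. Removing the probes from last to first, we obtain
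$$\mathbb E\exp\Big(\sum_pZ_p^2\Big)\le3^{N|G_0|}.$$

We now count lists. There are at most $N^{N|G_l|}$ maximal chains in $G_l^N$, each with at most $N|G_l|$ points. A list is specified by one maximal chain in $G_l^N$, one in $G_0^N$, and, for each probe, the triple $(i,a,n)$ and three points of these chains. So the number of lists of scale $l$ is $\exp(O(N2^l\Lambda^2))$.

By Markov's inequality and a union bound, with probability at least $1-\delta'$ every list of every scale $l\le K$ has $\sum_pZ_p^2=O(N2^l\Lambda^2)$. We work on this event.

Every test function has $\|g\|\le H$. Call a list *small* if all its test functions also have $\|g\|\le6H\beta_l$, and hence $\|g\|^2\le6H^32^{-l}$. Every small list then satisfies
$$\sum_p\frac{E_p^2}{n_p}\le Y:=C_2NH^3\Lambda^2\tag{7}$$
for an absolute constant $C_2\ge1$.

**Step 3: stability.** Now fix any nondecreasing sequence $(\mathbf k_t)$. Call $\mathbf r$ *$l$-stable* if
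$$|D_i(a,n;W_{[\mathbf k_t]_l,\mathbf r})|\le2\beta_ln\qquad\text{for all }t,\ i\text{ and }r_i\le a<n\le M.$$
If $\mathbf r$ is $l$-stable, $\mathbf r'\ge\mathbf r$ and $[\mathbf k_t]_l\le\mathbf k\le\mathbf k_t$, then
$$\|W_{\mathbf k,\mathbf r'}-W_{[\mathbf k_t]_l,\mathbf r}\|\le3H\beta_l.\tag{8}$$
To see this, evaluate the operators at $W_{[\mathbf k_t]_l,\mathbf r}$. Changing the counts to $\mathbf k$ moves the result by at most $\beta_l$, by (3). Changing $\mathbf r$ to $\mathbf r'$ then adds, for pair $i$, $\lambda(k_i)$ times the deviation on the possibly empty segment $(r_i,\min(r_i',k_i)]$. By stability this is at most $2\beta_l$ in absolute value. Contraction gives (8).

In particular, a list of scale $l\ge1$ is small whenever its $\mathbf r^-$ is $(l-1)$-stable and its count vectors have the form $[\mathbf k_t]_l$. Lists of scale 0 are always small.

**Step 4: constructing stable vectors.** We construct $0=\mathbf r^0\le\mathbf r^1\le\dots\le\mathbf r^K$ such that $\mathbf r^l$ is $l$-stable and
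$$\sum_ir_i^l\le6K^2Y/\beta_l^2.\tag{9}$$
Write $W_t^l=W_{[\mathbf k_t]_l,\mathbf r^l}$. The zero vector is 0-stable because $\beta_0=H$.

Suppose $\mathbf r^0,\dots,\mathbf r^{l-1}$ have been constructed. For $j<l$, let
$$y_i^j=\max_{t,\ r_i^j\le a<n\le M}\frac{|D_i(a,n;W_t^j)-D_i(a,n;W_t^{j-1})|}{\sqrt n}.$$
The second term is omitted for $j=0$, and an empty maximum is zero. Taking one maximizing probe for each $i$ gives a small list of scale $j$, so $\sum_i(y_i^j)^2\le Y$ by (7). Put $y_i=\sum_{j<l}y_i^j$. Then $\sum_iy_i^2\le K^2Y$, and telescoping gives $|D_i(a,n;W_t^{l-1})|\le y_i\sqrt n$ whenever $a\ge r_i^{l-1}$.

Start from $\mathbf r=\mathbf r^{l-1}$ and increase it in two stages.

In the first stage, raise each $r_i$, if necessary, to the least element of $G_0$ that is at least $\min(M,\lfloor y_i^2/\beta_l^2\rfloor)$. This adds at most $2K^2Y/\beta_l^2$ to $\sum_ir_i$. From now on,
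$$|D_i(a,n;W_t^{l-1})|\le\beta_ln\qquad\text{whenever }r_i\le a<n\le M.\tag{10}$$

In the second stage, look for $t$, $i$ and $r_i\le a<n\le M$ with
$$|D_i(a,n;W_{[\mathbf k_t]_l,\mathbf r})-D_i(a,n;W_t^{l-1})|>\beta_ln.$$
If they exist, record the probe $(i,a,n,[\mathbf k_t]_l,\mathbf r^{l-1},\mathbf r)$, raise $r_i$ to the least element of $G_0$ that is at least $n$, and repeat. This stops within $N|G_0|$ rounds. The recorded probes form a small list, and each has $E^2/n>\beta_l^2n$. By (7), their values of $n$ sum to at most $Y/\beta_l^2$. So this stage adds at most $2Y/\beta_l^2$ to $\sum_ir_i$.

Let $\mathbf r^l$ be the final vector. It is $l$-stable by (10) and the stopping condition. The two stages add at most $4K^2Y/\beta_l^2$, and summing this geometric series over the scales gives (9).

**Step 5: combining the scales.** By (8), $\|\tilde U_{\mathbf k_t}-W_t^l\|\le3H\beta_l$. With stability, this gives
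$$|D_i(a,n;\tilde U_{\mathbf k_t})|\le2\beta_ln+6H\beta_ln\le8H\beta_ln\qquad\text{for }r_i^l\le a<n\le M.$$
Set $r_i^{K+1}=M$, which also satisfies (9). Cut $(0,n]$ at the points $r_i^l$. The piece that starts at $r_i^l$ ends at $\min(n,r_i^{l+1})\le\sqrt{nr_i^{l+1}}$. Hence we may take
$$z_i=8H\sum_{l=0}^K\beta_l\sqrt{r_i^{l+1}}.$$
By Cauchy–Schwarz and (9), $\sum_iz_i^2=O(H^2K^4Y)=O(NH^5\Lambda^6)$. □

Lemma 4.3 allows individual pairs to be badly overfitted. Retention limits the damage, because executing such a pair adds samples to its model.

**Theorem 4.4.** *Let $0<\varepsilon\le1$ and $0<\delta<1$, and choose $m$ and $M$ as in Section 4.1. Run ICR or ICV with full retention and any fixed nondecreasing schedule that equals $m$ from time $t_0$ on. On every MDP, with probability at least $1-\delta$, the number of mistakes is at most*
$$t_0+\tilde O\!\left(\frac{|S||A|H^5}{\varepsilon^3}+\frac{|S||A|H^4\min(|S|,H^3)}{\varepsilon^2}\right).$$
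*With doubling retention, this bound holds for both mistakes and snapshot mistakes.*

*Proof.* Let $\mathcal E$ be the event that the conclusions of Lemmas 4.1–4.3 hold, so $\Pr(\mathcal E^c)\le4\delta'$. Consider times $t\ge t_0$. The history $\mathcal F_t$ up to $s_t$ determines the retained counts $\mathbf k_t$, the function $\tilde U_t=\tilde U_{\mathbf k_t}$ and the chosen pair $i_t$. Define
$$d_t=\mathbb E\big[c_{i_t}(s_{t+1})+\gamma\tilde U_{t+1}(s_{t+1})\mid\mathcal F_t\big]-\tilde U_t(s_t)\le H.$$
By telescoping, the expected discounted cost of the strategy from time $t$ is $\tilde U_t(s_t)+\mathbb E[\sum_{j\ge0}\gamma^jd_{t+j}\mid\mathcal F_t]$.

Let $\eta=\varepsilon/(4H)$ and $x_t=(d_t-\eta)^+$. Under doubling retention, add $H$ to $x_t$ whenever $\mathbf k_{t+1}\ne\mathbf k_t$, an event determined by $\mathcal F_t$. The strategy follows its current greedy policy until the retained counts change, so this addition covers the difference between their costs. In all cases $0\le x_t\le2H$, and the cost to be bounded is at most
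$$\tilde U_t(s_t)+\frac\varepsilon4+\mathbb E\Big[\sum_{j\ge0}\gamma^jx_{t+j}\,\Big|\,\mathcal F_t\Big].\tag{11}$$

We first bound $\sum_tx_t$ on $\mathcal E$. Steps at which $i_t$ has fewer than $m$ samples contribute at most $NHm$ through $(d_t-\eta)^+$. The additions for doubling contribute at most $NH(m+\log_2M)$.

At any other step, let $n\ge m$ be the number of samples of $i=i_t$, and let $k=\kappa(n)$ and $k'=\kappa(n+1)$. By (3) and contraction, $\|\tilde U_{t+1}-\tilde U_t\|\le H^2(k'-k)/k'$, whatever the next state is. Since $i$ is greedy,
$$d_t\le\frac{|D_i(0,k;\tilde U_t)|}k+H^2\,\frac{k'-k}{k'}.$$
The second terms sum to at most $NH^2\ln M$ over the run.

For the first terms we use $k\ge\min(n,M)/2$. If $n\ge M$, the first term is at most $\eta$, by Lemma 4.2 and (6). If $n<M$, Lemmas 4.2 and 4.3 bound it by $\zeta_i\sqrt{2/n}$, where $\zeta_i=\min(z_i,H\sqrt{|S|\Lambda})$. Comparison with an integral gives
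$$\sum_{n\ge1}\big(\zeta_i\sqrt{2/n}-\eta\big)^+\le2\zeta_i^2/\eta.$$
Altogether, on $\mathcal E$ we have $\sum_tx_t\le B$ for a nonrandom number
$$B=\tilde O\!\left(\frac{NH^4}{\varepsilon^2}+\frac{NH^3\min(|S|,H^3)}\varepsilon\right).$$

It remains to convert this into a count of mistakes. Let $\bar x_t=x_t$ if $\sum_{t_0\le t'\le t}x_{t'}\le B$, and $\bar x_t=0$ otherwise. Then $\sum_t\bar x_t\le B$ always, and $\bar x_t=x_t$ on $\mathcal E$. Put $\Phi_t=\mathbb E[\sum_j\gamma^j\bar x_{t+j}\mid\mathcal F_t]$. The expectation in (11) is at most
$$\Phi_t+2H^2\Pr(\mathcal E^c\mid\mathcal F_t).$$
By Doob's maximal inequality, the last term stays at most $\varepsilon/4$ for all $t$, except with probability $32H^2\delta'/\varepsilon=0.32\delta$. When it does and $\mathcal E$ holds, Lemma 4.1 and (11) show that every mistake has $\Phi_t>\varepsilon/4$.

We finish with Khas'minskii's moment argument. Let $\Sigma_t=\sum_{t'\ge t}\Phi_{t'}$, so that $\mathbb E[\Sigma_t\mid\mathcal F_t]\le HB$. Since $\Sigma_t^p\le p\sum_{t'\ge t}\Phi_{t'}\Sigma_{t'}^{p-1}$, induction on $p$ gives $\mathbb E[\Sigma_t^p\mid\mathcal F_t]\le p!\,(HB)^p$. Hence $\mathbb E\exp(\Sigma_{t_0}/(2HB))\le2$, and $\Sigma_{t_0}\le2HB\ln(4/\delta)$ except with probability $\delta/2$.

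The failure probabilities sum to less than $\delta$. Outside them, there are at most $t_0+8HB\ln(4/\delta)/\varepsilon$ mistakes. □

**Corollary 4.5.** *Assume the conditions of Theorem 3.3, $\varepsilon\le(1-\gamma)^2$ and $\delta\le1/2$. Under either definition of a mistake, the best worst-case sample complexity of an ICO strategy is*
$$\tilde\Theta\!\left(\frac{|S||A|}{\varepsilon^3(1-\gamma)^5}\right),$$
*whether or not an oracle chooses its parameters. A linear schedule attains it.*

*Proof.* The lower bound is Theorem 3.3. For $\varepsilon\le H^{-2}$, the first term inside $\tilde O$ in Theorem 4.4 dominates the second. Choose any linear schedule that reaches $m$ within $|S||A|H^5/\varepsilon^3$ steps. □

## 5 Conclusion and Discussion

In the range of Corollary 4.5, the worst-case bound of Zhang *et al.* [2015] can be improved within the ICO family by a factor $|S|/(1-\gamma)$, and by no more, up to logarithms. Stopping the threshold early and keeping the samples achieves the whole improvement. Nonlinear schedules and stopping signals add nothing further in the worst case, although they may help on particular tasks. The family remains a factor $H^2/\varepsilon$ above the general lower bound, because the caution needed at a few pairs is imposed on all of them.

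Several cases remain open. For $\varepsilon>H^{-2}$, our two bounds can differ by a factor of up to $\varepsilon H^2$, apart from logarithms. Theorem 4.4 does not cover the original setting in which the final threshold equals the number of retained samples, and for snapshot mistakes it needs doubling retention. Finally, Theorem 3.3 uses a threshold that is bounded and shared by all pairs. It does not apply to pair-dependent thresholds, or to the proposed combination of ICO with MoRMAX.
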